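\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bfc}{{\boldsymbol c}}
\newcommand{\bfu}{{\boldsymbol u}}
\newcommand{\bfv}{{\boldsymbol v}}
\newcommand{\bfw}{{\boldsymbol w}}
\newcommand{\bfx}{{\boldsymbol x}}
\newcommand{\bfy}{{\boldsymbol y}}
\newcommand{\bfz}{{\boldsymbol z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\VT}{\mathcal{VT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tauD}{\tau_{\mathrm{D}}}
\newcommand{\tauI}{\tau_{\mathrm{I}}}
\newcommand{\Lins}{\bar{L}_{\mathrm{ins}}}
\newcommand{\Ldel}{\bar{L}_{\mathrm{del}}}

\begin{document}

\title{Short Proofs of the Average List Size Bounds for\\ VT Codes under Two Insertions or Two Deletions}
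\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Insertions and deletions are interchangeable for unique decoding, but not for list-decoding. Banerjee, Con, Wachter-Zeh and Yaakobi recently quantified the difference for binary Varshamov--Tenengolts (VT) codes of length $n\geq 3$. They considered the expected number of incorrect codewords on the decoder's list, when the transmitted codeword is uniform and the received word is uniform in its error sphere. They bounded this number from above by $(n+12)/4$ under two insertions, and from below by $n/2-10$, on average over the $n+1$ VT codes, under two deletions. We give short elementary proofs of both bounds that do not use the enumeration of VT codes. Under insertions, we bound each list separately. Under deletions, we apply the arithmetic--geometric mean inequality to the list size and a multiple of its reciprocal. This also gives the stronger lower bound $(n-9)/2$ for each individual VT code, and indeed for every perfect binary single-deletion-correcting code of length $n\geq 3$.
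\end{abstract}

\section{Introduction}

Two results of Levenshtein~\cite{lev66} lie at the origin of coding for synchronization errors. The first is that correcting $t$ deletions and correcting $t$ insertions are the same requirement on a code. The second is that the Varshamov--Tenengolts (VT) codes~\cite{vt65} meet this requirement for $t=1$. The equivalence breaks down for \emph{list-decoding}~\cite{elias,wozencraft}, in which the decoder returns all codewords that could have produced the received word.

Several works indicate that insertions are then the milder type of error. Haeupler, Shahrasbi and Sudan~\cite{hss} observed this for codes over large alphabets, Hayashi and Yasunaga~\cite{hy} for Johnson-type bounds, and Con, Doron and Ribeiro~\cite{cdr} for the list-decoding capacity. For VT codes, Wachter-Zeh~\cite{wz} gave a list decoder for two insertions or deletions, together with a lower bound on the largest list under deletions.

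The work closest to ours is that of Banerjee, Con, Wachter-Zeh and Yaakobi~\cite{bcwy}, who adapted a question of McEliece~\cite{mceliece} to this setting.

\textbf{Question.} \textit{A random codeword of a VT code suffers two insertions, or two deletions. How many other codewords are consistent with the received word, on average?}

Denote the two averages by $\Lins$ and $\Ldel$ (see Definition~\ref{def:list}). The main results of~\cite{bcwy} are that, for $n\geq 2$ and $0\leq a\leq n$,
\begin{equation}
\Lins(2,\VT_a(n))<\frac{n+12}{4}, \label{eq:ins}
\end{equation}
and that, for $n\geq 3$,
\begin{equation}
\frac{1}{n+1}\sum_{a=0}^{n}\Ldel(2,\VT_a(n))>\frac n2-10. \label{eq:del}
\end{equation}
Their proofs rely on the formulas for the sizes of VT codes in terms of the totient and M\"obius functions, and on estimates of the resulting error terms. For~\eqref{eq:ins}, a separate averaging argument handles the codewords that arise from two deletions within one run of the received word. For~\eqref{eq:del}, they count pairs of codewords with a common subsequence and apply Jensen's inequality twice, once over $a$. They note that bounding their sum for a fixed $a$ appears difficult.

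We prove both results without these steps. A checksum computation shows that at most two codewords on any list arise from deletions within one run, and~\eqref{eq:ins} follows (Theorem~\ref{th:ins}). For deletions, we sum the \emph{reciprocal} of the list size, which merely counts the received words. This gives $\Ldel(2,\cC)>(n-9)/2$ for every perfect binary single-deletion-correcting code $\cC$ of length $n\geq 3$ (Theorem~\ref{th:del}). In particular, \eqref{eq:del} holds with a better constant and with no averaging over $a$. From the literature we assume only the classical properties (P1) and (P2) below, which are used in~\cite{bcwy} as well.

\section{Preliminaries}

All words are binary. We write $\cD_t(\bfx)$ and $\cI_t(\bfx)$ for the sets of words obtained from $\bfx$ by exactly $t$ deletions and exactly $t$ insertions, respectively. A \emph{run} is a maximal block of equal symbols, and $\rho(\bfx)$ counts the runs of $\bfx$. Two single deletions give the same word exactly when they occur in the same run, so $|\cD_1(\bfx)|=\rho(\bfx)$. A single insertion raises the number of runs by $0$, $1$ or $2$. A word of length $m\geq 1$ is determined by its first symbol and the places where the symbol changes. Hence $2\binom{m-1}{r-1}$ such words have $r$ runs, and the mean of $\rho$ over $\{0,1\}^m$ is $(m+1)/2$.

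\begin{definition}
The \emph{checksum} of a word $\bfx$ is the integer $S(\bfx)\triangleq\sum_i i\,x_i$. For $0\leq a\leq n$, the VT code $\VT_a(n)$ consists of all $\bfc\in\{0,1\}^n$ with $S(\bfc)\equiv a \pmod{n+1}$.
\end{definition}

Every VT code $\cC$ of length $n$ has the following properties, both due to Levenshtein~\cite{lev66,lev92} (see also~\cite{sloane}).
\begin{itemize}
\item[] (P1) Each $\bfy\in\{0,1\}^{n-1}$ lies in $\cD_1(\bfc)$ for exactly one $\bfc\in\cC$.
\item[] (P2) Each $\bfw\in\{0,1\}^{n+1}$ lies in $\cI_1(\bfc)$ for at most one $\bfc\in\cC$.
\end{itemize}
A code $\cC\subseteq\{0,1\}^n$ that satisfies (P1) is a \emph{perfect single-deletion-correcting code}, or a \emph{perfect code} for short.

We will compare both average list sizes with the mean number of runs of a codeword,
\[
\bar\rho\triangleq\frac{1}{|\cC|}\sum_{\bfc\in\cC}\rho(\bfc).
\]
A rough estimate of $\bar\rho$ is enough, and its ingredients are known. The identity in the next lemma appears in~\cite[Claim~4]{bcwy}. The lower bound is the weighting argument of Kulkarni and Kiyavash~\cite{kk}, and the upper bound is a sphere-covering bound of the kind found in~\cite{kks,lrsy}.

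\begin{lemma}\label{lem:runs}
Every perfect code $\cC$ of length $n\geq 2$ satisfies
\[
\bar\rho=\frac{2^{n-1}}{|\cC|}
\qquad\text{and}\qquad
\frac{n-1}{2}<\bar\rho\leq\frac n2+2 .
\]
\end{lemma}
\begin{IEEEproof}
For $\bfy\in\{0,1\}^{n-1}$, let $\hat\bfy$ be the codeword given by (P1). A codeword $\bfc$ equals $\hat\bfy$ for exactly $\rho(\bfc)$ words $\bfy$, so
\[
\sum_{\bfc\in\cC}\rho(\bfc)=2^{n-1}
\qquad\text{and}\qquad
\sum_{\bfy}\frac{1}{\rho(\hat\bfy)}=|\cC| .
\]
Thus $\bar\rho=2^{n-1}/|\cC|$, and this is the harmonic mean of the $2^{n-1}$ numbers $\rho(\hat\bfy)$. It is at most their arithmetic mean, which is at most $n/2+2$ because $\rho(\hat\bfy)\leq\rho(\bfy)+2$. In the other direction, $\rho(\hat\bfy)\geq\rho(\bfy)$ gives
\[
|\cC|\leq\sum_{r=1}^{n-1}\frac2r\binom{n-2}{r-1}
=\frac{2}{n-1}\sum_{r=1}^{n-1}\binom{n-1}{r}<\frac{2^n}{n-1},
\]
that is, $\bar\rho>(n-1)/2$.
\end{IEEEproof}

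Given a code $\cC\subseteq\{0,1\}^n$ and a received word $\bfu\in\{0,1\}^{n+2}$ or $\bfv\in\{0,1\}^{n-2}$, the size of the decoder's list is
\[
\tauD(\bfu)\triangleq|\cD_2(\bfu)\cap\cC|
\quad\text{or}\quad
\tauI(\bfv)\triangleq|\cI_2(\bfv)\cap\cC| .
\]
The following is~\cite[Definition~3]{bcwy} for two errors, written in terms of expectations.

\begin{definition}\label{def:list}
Let $\bfc$ be uniform on $\cC$. Given $\bfc$, let $\bfu$ be uniform on $\cI_2(\bfc)$ and let $\bfv$ be uniform on $\cD_2(\bfc)$. The \emph{average list sizes} of $\cC$ under two insertions and under two deletions are
\begin{align*}
\Lins(2,\cC)&\triangleq\E[\tauD(\bfu)]-1,\\
\Ldel(2,\cC)&\triangleq\E[\tauI(\bfv)]-1 .
\end{align*}
\end{definition}

Subtracting $1$ discounts the transmitted codeword. All expectations below refer to this experiment; in particular, $\E[\rho(\bfc)]=\bar\rho$.

\section{List-decoding from Two Insertions}

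As in~\cite[Lemma~5]{bcwy}, we use the idea that a codeword on the list accounts for two runs of the received word, unless both deleted symbols come from the same run. The new observation is that a VT code admits at most two such exceptions. Its proof is a two-symbol version of the computation behind Levenshtein's decoder~\cite{lev66}.

\begin{claim}\label{cl:two}
For any $\bfu\in\{0,1\}^{n+2}$, at most two codewords of $\VT_a(n)$ can be obtained by shortening a run of $\bfu$ by two.
\end{claim}
\begin{IEEEproof}
For such a codeword $\bfc$, write $\bfu=\bfx\,bb\,\bfz$ and $\bfc=\bfx\bfz$, where $b\in\{0,1\}$. Let $k\in\{0,\dots,n\}$ be the number of symbols of $\bfz$ that differ from $b$. The pair $(b,k)$ determines the shortened run of $\bfu$, and hence $\bfc$. If $\bfx$ has length $p$, then
\begin{align*}
S(\bfu)-S(\bfc)&=(2p+3)b+2\sum_{i=1}^{n-p} z_i\\
&=\begin{cases}2k&\text{if } b=0,\\ 2n+3-2k&\text{if } b=1.\end{cases}
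\end{align*}
As $k$ ranges over $\{0,\dots,n\}$, the first case takes each even residue modulo $2n+2$ once, and the second takes each odd residue once. So exactly two pairs $(b,k)$ give a value congruent to $S(\bfu)-a$ modulo $n+1$.
\end{IEEEproof}

\begin{lemma}\label{lem:list}
For any VT code $\cC$ of length $n$ and any $\bfu\in\{0,1\}^{n+2}$, we have $\tauD(\bfu)\leq\rho(\bfu)/2+1$.
\end{lemma}
\begin{IEEEproof}
For each codeword in $\cD_2(\bfu)$, fix two positions of $\bfu$ whose deletion produces it, and say that the codeword \emph{occupies} the runs containing these positions. If two different codewords occupied the same run, then shortening that run by one would give a word of length $n+1$ containing both, contrary to (P2). By Claim~\ref{cl:two}, at most two codewords occupy just one run, and all others occupy two. Hence $2\tauD(\bfu)-2\leq\rho(\bfu)$.
\end{IEEEproof}

Taking expectations now gives~\eqref{eq:ins}.

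\begin{theorem}\label{th:ins}
Every VT code $\cC$ of length $n\geq 2$ satisfies
\[
\Lins(2,\cC)<\frac{n+12}{4}.
\]
\end{theorem}
\begin{IEEEproof}
We always have $\rho(\bfu)\leq\rho(\bfc)+4$. The inequality is strict with positive probability, since both insertions may lengthen an existing run. By Lemmas~\ref{lem:list} and~\ref{lem:runs},
\[
\Lins(2,\cC)\leq\frac{\E[\rho(\bfu)]}{2}<\frac{\bar\rho+4}{2}\leq\frac{n+12}{4},
\]
as claimed.
\end{IEEEproof}

\section{List-decoding from Two Deletions}

Under deletions, the lists are long because the spheres $\cD_2(\bfc)$ are large and must all fit into $\{0,1\}^{n-2}$. The estimate of their size that we need is the two-deletion case of a bound of Hirschberg and Regnier~\cite{hr}, which refines one of Levenshtein~\cite{lev66}. We include the standard induction for completeness.

\begin{lemma}\label{lem:sphere}
If $\bfx$ has length $m\geq 2$ and $r$ runs, then
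\[
2|\cD_2(\bfx)|\geq(r-1)(r-2)+2>\Bigl(r-\frac32\Bigr)^2 .
\]
\end{lemma}
\begin{IEEEproof}
The two sides of the second inequality differ by $7/4$. The first is an equality for $m=2$, so let $m\geq 3$ and $\bfx'=x_2\cdots x_m$. Then $\cD_2(\bfx)$ contains $x_1\bfw$ for all $\bfw\in\cD_2(\bfx')$. If $x_1=x_2$, then $\bfx'$ has $r$ runs, and induction finishes the proof. Otherwise $\bfx'$ has $r-1$ runs, and $\cD_2(\bfx)$ contains at least $r-2$ further words, namely $x_2\bfw$ for $\bfw\in\cD_1(x_3\cdots x_m)$. By induction,
\[
2|\cD_2(\bfx)|\geq(r-2)(r-3)+2+2(r-2),
\]
and the right-hand side equals $(r-1)(r-2)+2$.
\end{IEEEproof}

We now count a union of sets by giving each occurrence of an element the reciprocal of its multiplicity as a weight. This device is familiar from, for example, de Caen's inequality~\cite{decaen}.

\begin{theorem}\label{th:del}
Every perfect code $\cC$ of length $n\geq 3$, and in particular every VT code of that length, satisfies
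\[
\Ldel(2,\cC)>\frac{n-9}{2}.
\]
\end{theorem}
\begin{IEEEproof}
Each word $\bfv$ lies in exactly $\tauI(\bfv)$ of the spheres $\cD_2(\bfc)$, $\bfc\in\cC$. So every word that occurs in the following double sum contributes a total of $1$ to it, and by Lemma~\ref{lem:runs},
\begin{align}
\E\left[\frac{2|\cD_2(\bfc)|}{\tauI(\bfv)}\right]
&=\frac{2}{|\cC|}\sum_{\bfc\in\cC}\ \sum_{\bfv\in\cD_2(\bfc)}\frac{1}{\tauI(\bfv)}\nonumber\\
&\leq\frac{2\cdot 2^{n-2}}{|\cC|}=\bar\rho. \label{eq:recip}
\end{align}
For $\bfc\in\cC$ and $\bfv\in\cD_2(\bfc)$, the arithmetic--geometric mean inequality and Lemma~\ref{lem:sphere} give
\[
\tauI(\bfv)+\frac{2|\cD_2(\bfc)|}{\tauI(\bfv)}\geq 2\sqrt{2|\cD_2(\bfc)|}>2\rho(\bfc)-3 .
\]
Taking expectations and using~\eqref{eq:recip}, we get $\E[\tauI(\bfv)]>\bar\rho-3$. Hence $\Ldel(2,\cC)>\bar\rho-4>(n-9)/2$, again by Lemma~\ref{lem:runs}.
\end{IEEEproof}

Since $(n-9)/2>n/2-10$, averaging over $a$ gives~\eqref{eq:del}.

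\begin{remark}
Theorems~\ref{th:ins} and~\ref{th:del} separate the two types of error for each code on its own. For $n\geq 30$ and every $0\leq a\leq n$, we have $(n+12)/4\leq(n-9)/2$, and so
\[
\Lins(2,\VT_a(n))<\Ldel(2,\VT_a(n)).
\]
\end{remark}

\begin{remark}
The proof of~\eqref{eq:del} in~\cite{bcwy} uses the estimate $|\VT_a(n)|<\frac{2^n}{n+1}(1+2^{-2(n+1)/3})$. Its error term lacks a factor $n$ that is present in~\cite[Lemma~2]{bcwy}, and without that factor it can fail: $|\VT_0(5)|=6>17/3$. Theorem~\ref{th:del} shows that the statement~\eqref{eq:del} is unaffected.
\end{remark}

\begin{thebibliography}{99}

\bibitem{lev66} V.~I. Levenshtein, ``Binary codes capable of correcting deletions, insertions, and reversals,'' \emph{Soviet Physics Doklady}, vol.~10, pp.~707--710, 1966.

\bibitem{vt65} R.~R. Varshamov and G.~M. Tenengolts, ``Codes which correct single asymmetric errors'' (in Russian), \emph{Avtomatika i Telemekhanika}, vol.~26, no.~2, pp.~288--292, 1965.

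\bibitem{elias} P.~Elias, ``List decoding for noisy channels,'' \emph{IRE WESCON Convention Record}, part~2, 1957.

\bibitem{wozencraft} J.~M. Wozencraft, ``List decoding,'' \emph{Quarterly Progress Report}, MIT Research Laboratory of Electronics, vol.~48, pp.~90--95, 1958.

\bibitem{hss} B.~Haeupler, A.~Shahrasbi, and M.~Sudan, ``Synchronization strings: List decoding for insertions and deletions,'' in \emph{Proc. ICALP}, 2018.

\bibitem{hy} T.~Hayashi and K.~Yasunaga, ``On the list decodability of insertions and deletions,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~9, pp.~5335--5343, 2020.

\bibitem{cdr} R.~Con, D.~Doron, and J.~Ribeiro, ``The insertion list-decoding capacity and an improved bound on the deletion list-decoding capacity,'' arXiv:2607.03989, 2026.

\bibitem{wz} A.~Wachter-Zeh, ``List decoding of insertions and deletions,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, no.~9, pp.~6297--6304, 2018.

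\bibitem{bcwy} A.~Banerjee, R.~Con, A.~Wachter-Zeh, and E.~Yaakobi, ``On the average list size of VT codes under two insertions or two deletions,'' arXiv:2610.15767, 2026.

\bibitem{mceliece} R.~J. McEliece, ``On the average list size for the Guruswami--Sudan decoder,'' in \emph{Proc. Int. Symp. Communication Theory and Applications}, 2003.

\bibitem{lev92} V.~I. Levenshtein, ``On perfect codes in deletion and insertion metric,'' \emph{Discrete Math. Appl.}, vol.~2, no.~3, pp.~241--258, 1992.

\bibitem{sloane} N.~J.~A. Sloane, ``On single-deletion-correcting codes,'' in \emph{Codes and Designs}, de Gruyter, 2002, arXiv:math/0207197.

\bibitem{kk} A.~A. Kulkarni and N.~Kiyavash, ``Nonasymptotic upper bounds for deletion correcting codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~8, pp.~5115--5130, 2013.

\bibitem{kks} A.~A. Kulkarni, N.~Kiyavash, and R.~Sreenivas, ``On the Varshamov--Tenengolts construction on binary strings,'' \emph{Discrete Math.}, vol.~317, pp.~79--90, 2014.

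\bibitem{lrsy} A.~Lenz, C.~Rashtchian, P.~H. Siegel, and E.~Yaakobi, ``Covering codes using insertions or deletions,'' \emph{IEEE Trans. Inf. Theory}, vol.~67, no.~6, pp.~3376--3388, 2021.

\bibitem{hr} D.~S. Hirschberg and M.~Regnier, ``Tight bounds on the number of string subsequences,'' \emph{J. Discrete Algorithms}, vol.~1, no.~1, pp.~123--132, 2000.

\bibitem{decaen} D.~de Caen, ``A lower bound on the probability of a union,'' \emph{Discrete Math.}, vol.~169, pp.~217--220, 1997.

\end{thebibliography}

\end{document}
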